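# LOCATING THE MULTIPLIER OF AN OPTIMAL LOCALLY CONSTRAINED STEP

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A theorem of Gay and Sorensen characterizes the global minimizers of a possibly nonconvex quadratic function on an ellipsoid. This note gives a short proof of the full theorem, including uniqueness of the multiplier. The multiplier is defined as an infimum of ratios, and it is shown to work by dividing a quadratic in one variable by a linear factor. The proof uses no multiplier rule, eigenvalues, or density argument, and it does not distinguish interior from boundary minimizers. We also reprove Gay's error bound for nearly singular steps under a restriction on its parameters that his suggested values satisfy. An example shows that some restriction is needed.

AMS Subject Classifications: 90C20, 90C30, 65K05

Key Words: Trust-region subproblem, global optimality, negative curvature

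## SIGNIFICANCE AND EXPLANATION

Trust-region methods repeatedly minimize a quadratic model over an ellipsoid. The usual exact solvers depend on one fact: after a suitable penalty on step length is added, the constrained minimizer also minimizes the model over the whole space. We show that the right penalty is the largest one for which no point of the ellipsoid falls below the optimal value, when the penalty is normalized to vanish on the boundary. Points outside the ellipsoid are then handled by the observation that an affine function which is nonnegative at both ends of an interval is nonnegative between them.

## 1. Introduction

Let $g\in\mathbb R^n$, let $H\in\mathbb R^{n\times n}$ be symmetric, let $D\in\mathbb R^{n\times n}$ be nonsingular, and let $\delta>0$. With $\|\cdot\|$ the Euclidean norm, put

$$\varphi(s)=g^Ts+\tfrac12 s^THs, \tag{1.1}$$

$$N=\{s\in\mathbb R^n:\|Ds\|\le\delta\}. \tag{1.2}$$

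Gay [Gay79] calls a minimizer of $\varphi$ over $N$ an *optimal locally constrained step*. His main theorem, Theorem 2.1 of that report, gives necessary and sufficient conditions for such a step, with no assumption on the definiteness of $H$. We prove it in §2. In §3 we turn to the report's other theorem, which concerns approximate steps. Both sections are self-contained.

The characterization has been proved in several ways. Gay diagonalizes $H$, invokes second-order necessary conditions, and excludes a remaining negative eigenvalue by deforming the step along a curve. The simplest proof we know is that of Sorensen [Sor82], who found the theorem independently; see also [MorS83] and [NocW06, Chapter 4]. It settles interior minimizers separately. At a boundary minimizer it obtains a multiplier from Lagrange's rule, establishes its sign, proves nonnegative curvature along chords, and reaches the tangent directions by a limit. The same chord-and-density argument appears in the recent paper of Wu and Xia [WuX26].

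One can also deduce the theorem from Yakubovich's S-lemma (see [PolT07]), of which inequality (2.3) below is an instance, but that moves the work into the lemma. We use no such result, though we borrow two ideas from that literature. Taking the multiplier to be an extreme value of a ratio of quadratics goes back at least to Kreĭn and Šmul'jan [KreS66], who did so for homogeneous forms; see [GonMM23, Proposition 2.1]. Restricting the quadratics to a line is also a familiar device, used for example by Hauser [Hau13]. What we contribute is the direct argument in the "only if" part of §2, where the multiplier is chosen to create a root outside $N$ and that root is then divided out. We have not seen this argument elsewhere.

## 2. Finding $\alpha^*$

**Theorem 2.1** (Gay, Sorensen). *Let $\varphi$ and $N$ be as in (1.1) and (1.2). A point $s^*\in N$ minimizes $\varphi$ over $N$ if and only if some $\alpha^*\ge0$ satisfies*

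$$
\begin{gathered}
H+\alpha^*D^TD\ \text{ is positive semidefinite},\\
(H+\alpha^*D^TD)s^*=-g,\qquad \alpha^*(\|Ds^*\|-\delta)=0 .
\end{gathered}
\tag{2.1}
$$

*The number $\alpha^*$ is unique and is the same for all minimizers.*

**Proof:** For $\alpha\in\mathbb R$, put

$$c(s)=\tfrac12(\|Ds\|^2-\delta^2),\qquad L_\alpha(s)=\varphi(s)-\varphi(s^*)+\alpha\,c(s). \tag{2.2}$$

For $\alpha^*\ge 0$, the conditions (2.1) are a restatement of

$$L_{\alpha^*}\ge0\quad\text{on }\mathbb R^n. \tag{2.3}$$

Indeed, $L_{\alpha^*}(s^*)=\alpha^*c(s^*)\le0$, so (2.3) says that $\alpha^*c(s^*)=0$ and that $s^*$ minimizes $L_{\alpha^*}$ over $\mathbb R^n$. A point minimizes a quadratic over $\mathbb R^n$ exactly when the gradient vanishes there and the Hessian is positive semidefinite.

(Only if): On the boundary of $N$, every $L_\alpha$ equals $\varphi-\varphi(s^*)$ and is therefore nonnegative. Hence there is a largest $\alpha$ for which $L_\alpha\ge0$ on $N$, namely

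$$\alpha^*=\inf_{c(s)<0}\frac{\varphi(s)-\varphi(s^*)}{-c(s)}\in[0,\infty). \tag{2.4}$$

Let $y\notin N$. Since $c(y)>0$, we can choose $\alpha\in\mathbb R$ with $L_\alpha(y)=0$. For any $x\in N$, we then have

$$L_\alpha\bigl(y+t(x-y)\bigr)=t\,\ell(t)\quad\text{with $\ell$ affine}, \tag{2.5}$$

because the left side has degree at most two in $t$ and vanishes at $t=0$. The line $y+t(x-y)$ meets $N$ in a segment $a\le t\le b$, where $0<a\le1\le b$. Its ends lie on the boundary of $N$, so $\ell(a)\ge0$ and $\ell(b)\ge0$, whence $L_\alpha(x)=\ell(1)\ge0$.

Thus $L_\alpha\ge0$ on $N$. It follows that $\alpha\le\alpha^*$, and so $L_{\alpha^*}(y)\ge L_\alpha(y)=0$. This proves (2.3).

(If): By (2.3), every $s\in N$ satisfies $\varphi(s)-\varphi(s^*)\ge L_{\alpha^*}(s)\ge0$.

(Uniqueness): Condition (2.3) involves $s^*$ only through the minimum value $\varphi(s^*)$, so a multiplier for one minimizer serves for all. If $s^*\ne0$, the linear system in (2.1) determines $\alpha^*$. If $s^*=0$, the last condition in (2.1) gives $\alpha^*=0$. ∎

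Gay asserts uniqueness when $g\neq0$ or $H$ has a negative eigenvalue. As the proof shows, this proviso can be dropped.

The saving over Sorensen's proof is that the first-order and second-order conditions are not derived in separate stages. The multiplier is nonnegative by its definition, and the single step (2.5) yields stationarity, complementarity, and semidefiniteness together. That step never refers to the position of $s^*$. Interior minimizers, tangent directions, and a singular $H+\alpha^*D^TD$ therefore need no attention.

## 3. Accuracy of the Nearly Singular Step

When $H+\alpha^*D^TD$ is nearly singular, Gay lengthens a short step by adding a multiple of an approximate eigenvector. Theorem 3.2 of [Gay79] bounds the resulting error. We derive such a bound by completing a square, an idea due to Moré and Sorensen [MorS83].

As in that theorem, take $D=I$, and fix $\beta,\epsilon\in(0,1)$ and $\kappa>1$. Suppose that $\alpha\ge0$, that $B=H+\alpha I$ is positive definite, and that $s=-B^{-1}g$ satisfies $\|s\|<\beta\delta$. Let $v$ and $\theta$ satisfy

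$$\|v\|=1,\qquad \|Bv\|\le\kappa\theta. \tag{3.1}$$

(In [Gay79], $\theta=\alpha-\eta$, where $-\eta$ is an upper bound on the least eigenvalue of $H$. We need only (3.1).) Gay's step is $\hat s=s+\sigma v$, where $\|\hat s\|=\delta$ and $\sigma s^Tv\ge0$. His acceptance test is

$$\theta\delta^2\le\epsilon P/C,\quad\text{where}\quad P=\alpha\|s\|^2-g^Ts,\quad C=4\beta(\kappa+1)+\kappa+2. \tag{3.2}$$

With $s^*$ a minimizer of $\varphi$ over $N$, the accuracy required of a step $p$ is

$$0\le\varphi(p)-\varphi(s^*)\le-\epsilon\,\varphi(p). \tag{3.3}$$

**Theorem 3.1:** *Under these assumptions, including (3.2):*

*(a) whichever of $s$ and $\hat s$ has the smaller value of $\varphi$ satisfies (3.3);*

*(b) $\hat s$ itself satisfies (3.3) if $(1+\epsilon)\kappa\le C$, and in particular if $\beta\ge\frac14$ or $\kappa\le2$.*

**Proof:** Both steps lie in $N$, which gives the left inequality in (3.3). For every $y\in\mathbb R^n$,

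$$2\varphi(y)=(y-s)^TB(y-s)-s^TBs-\alpha\|y\|^2. \tag{3.4}$$

Put $Q=s^TBs+\alpha\delta^2$ and $E=\sigma^2v^TBv$. Then $0\le P\le Q$, and (3.4) gives

$$2\varphi(s)=-P,\qquad 2\varphi(\hat s)=E-Q,\qquad 2\varphi(s^*)\ge-Q.$$

Also $\sigma^2\le\sigma^2+2\sigma s^Tv=\delta^2-\|s\|^2\le\delta^2$. Hence, by (3.1) and (3.2),

$$2[\varphi(\hat s)-\varphi(s^*)]\le E\le\kappa\theta\delta^2\le\epsilon\kappa P/C. \tag{3.5}$$

Since $\kappa<C$, the better step $p$ satisfies

$$\varphi(p)-\varphi(s^*)\le\varphi(\hat s)-\varphi(s^*)\le-\epsilon\varphi(s)\le-\epsilon\varphi(p),$$

which proves (a). If $(1+\epsilon)\kappa\le C$, then (3.5) gives $(1+\epsilon)E\le\epsilon Q$. That is, $E\le\epsilon(Q-E)=-2\epsilon\varphi(\hat s)$, which proves (b). ∎

Part (b) covers the values $\beta=0.75$ and $\beta=0.9$ that Gay suggests. The 1979 report states its conclusion with no restriction on the parameters, and in that generality it is false. Take

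$$\delta=\alpha=\theta=1,\qquad \eta=0,\qquad \kappa=100,\qquad \beta=\tfrac1{100},\qquad \epsilon=\tfrac12,$$

$$H=\operatorname{diag}(8799998,\,99,\,0),\qquad s=(\tfrac1{200},0,0)^T,\qquad g=-(H+I)s,\qquad v=(0,1,0)^T.$$

Here $\alpha^*=0$, $\|Bv\|=100$, $P=220$, and $C=106.04$, so all of Gay's hypotheses hold. But $\varphi(s)=-110$, while $\varphi(\hat s)=-110+\frac{99}{2}(1-200^{-2})$ lies between $-61$ and $-60$. Therefore

$$\varphi(\hat s)-\varphi(s^*)>49>-\epsilon\varphi(\hat s).$$

The last line of the report's proof uses $\varphi(\hat s)\le\varphi(s)$, which fails in this example. By part (a), keeping the better of the two steps restores the bound for all parameter values. This correction has no bearing on Theorem 2.1.

## REFERENCES

[Gay79] Gay, D.M. (1979), "Computing Optimal Locally Constrained Steps", Technical Summary Report 2013, Mathematics Research Center, Univ. of Wisconsin–Madison. A journal version appeared in *SIAM J. Sci. Statist. Comput.* 2 (1981), pp. 186–197; our citations refer only to the report.

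[GonMM23] Gonzalez Zerbo, S.; Maestripieri, A.; & Martínez Pería, F. (2023), "Quadratic Programming with One Quadratic Constraint in Hilbert Spaces", arXiv:2303.05204.

[Hau13] Hauser, R. (2013), "The S-Procedure via Dual Cone Calculus", arXiv:1305.2444.

[KreS66] Kreĭn, M.G.; & Šmul'jan, Ju.L. (1966), "Plus-Operators in a Space with Indefinite Metric", English translation in *Amer. Math. Soc. Transl.* (2) 85 (1969), pp. 93–113.

[MorS83] Moré, J.J.; & Sorensen, D.C. (1983), "Computing a Trust Region Step", *SIAM J. Sci. Statist. Comput.* 4, pp. 553–572.

[NocW06] Nocedal, J.; & Wright, S.J. (2006), *Numerical Optimization*, 2nd ed., Springer, New York.

[PolT07] Pólik, I.; & Terlaky, T. (2007), "A Survey of the S-Lemma", *SIAM Review* 49, pp. 371–418.

[Sor82] Sorensen, D.C. (1982), "Newton's Method with a Model Trust Region Modification", *SIAM J. Numer. Anal.* 19, pp. 409–426.

[WuX26] Wu, S.; & Xia, Y. (2026), "Sharp Gradient Exponents for Equality-Constrained Generalized Trust-Region Subproblems", arXiv:2612.36926.
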